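# Greedy Multi-Agent Coverage with Imperfect Sensors: Guarantees Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider agents placed among obstacles so as to maximize a joint detection probability, and ask what the greedy algorithm guarantees when all that is known is that one agent detects an event with probability at most $p<1$. We first derive a lower bound that depends on $p$ alone and always exceeds $1-1/e$. We also show that $(\kappa\ln\ln(1/\epsilon)+O(1))N$ greedily placed agents attain a fraction $1-\epsilon$ of the optimal $N$-agent coverage, where $\kappa=-p^{-1}\ln(1-p)$, whereas perfect sensors may need $N\ln(1/\epsilon)$. This is sharp up to the $O(1)$ term. We then turn to weak sensors. If agents may share a site, the worst-case performance ratio converges as $p\to0$ to a constant between $0.903$ and $0.910$. Thus, weak sensing removes about three quarters of the classical optimality gap, but not all of it.**

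## I. INTRODUCTION

Teams of robots or sensor nodes are often deployed to detect random events in a region that contains obstacles. Choosing their positions to maximize the joint detection probability is the optimal coverage problem [1]. Its objective is non-convex, so practical methods return suboptimal deployments whose quality must be established separately.

Sun, Cassandras and Meng [2] restricted the agents to finitely many sites and proved that the objective is monotone submodular. The greedy algorithm therefore attains at least $1-1/e$ of the optimum [3]. They sharpened this guarantee through the total curvature [4] and the elemental curvature [5], and inferred from the former that the greedy solution is nearly optimal when sensing is weak [2, Remark 1]. That inference keeps the number of sites fixed. However weak the sensors are, the total curvature tends to $1$ as the grid is refined, and the elemental curvature equals $1$ once two useful sites have disjoint sensing regions. Several further bounds have since been developed [6]–[8]. They are evaluated instance by instance, and to our knowledge none has been shown to give a constant above $1-1/e$ from the sensing strength alone.

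A related line of work concerns concave versions of the maximum coverage problem. When every detection probability is $0$ or $p$, rounding a linear program gives the ratio $(1-e^{-p})/p$, and any better constant is NP-hard to achieve [9], [10]. This ratio tends to $1$ as $p\to0$, but the greedy algorithm need not share such an improvement. For multi-coverage with a large threshold, rounding is nearly optimal while the greedy ratio stays at $1-1/e$ [11, Theorem 6.1]. Better greedy ratios are known for certain random instances [12].

We ask for the worst case of the greedy algorithm over all mission spaces, grids and team sizes, given only the peak detection probability $p$. Our first result is a bound that exceeds $1-1/e$ for every $p<1$ and is exact to first order as $p\to1$. When agents are added, it approaches $1$ doubly exponentially, at a rate that we show to be exact. The bound is defined by an integral equation which, as $p\to0$, becomes Kertz's equation for the i.i.d. prophet inequality [13], [14]. A $\log\log(1/\epsilon)$ law for that stopping problem is due to Brustle, Correa, Dütting and Verdugo [15].

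Our second result locates the limit for weak sensors. With shared sites, it is neither $1$ nor the prophet constant $0.745$, but lies in $[0.903,0.910]$. The proof compares each greedy choice with the algorithm's own later choices, as well as with the optimal sites.

Sec. II sets up the problem. Sec. III treats general $p$, and Sec. IV treats weak sensors. Sec. V constructs mission spaces showing how tight the bounds are.

## II. OPTIMAL COVERAGE PROBLEM FORMULATION

We use the model of [2]. The *mission space* $\Omega\subset\mathbb R^2$ is a polygon with polygonal obstacles and an integrable *event density* $R\ge0$. Agents are placed on a finite set $F^D$ of *sites*. An agent at $s$ detects an event at $x$ with probability $\hat p_s(x)$. This is a decreasing function of $\|x-s\|$ if $x$ is visible from $s$ and within the sensing range $\delta$, and is zero otherwise. We assume that

$$0\le \hat p_s(x)\le p\quad\text{for all } s,x, \tag{1}$$

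where $0<p<1$. The standard example is

$$\hat p_s(x)=p\,e^{-\lambda\|x-s\|}\quad\text{for visible } x \text{ within range}. \tag{2}$$

Our performance guarantees use only (1), and all our examples can be built with (2). With $\kappa=-p^{-1}\ln(1-p)$, convexity gives

$$q\le-\ln(1-q)\le\kappa q\qquad(0\le q\le p). \tag{3}$$

Write $\langle f\rangle=\int_\Omega R(x)f(x)\,dx$. Detections are independent, so a deployment $S$ has coverage

$$H(S)=\Big\langle 1-\prod_{s\in S}(1-\hat p_s)\Big\rangle .$$

Let $H_N^*$ be the optimum for $N$ agents. We consider two conventions. With *distinct sites*, as in [2], an occupied site is no longer available, and we assume there are enough sites for all agents. With *shared sites*, $S$ is a multiset and every site remains available.

At step $k$, the *greedy algorithm* selects an available site $s_k$ of largest gain, breaking ties arbitrarily. Put

$$S_k=\{s_1,\dots,s_k\},\qquad q_k=\hat p_{s_k},\qquad z_k=\prod_{i\le k}(1-q_i).$$

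The gain $g_k=H(S_k)-H(S_{k-1})$ satisfies

$$g_k=\langle z_{k-1}q_k\rangle\ge\langle z_{k-1}\hat p_s\rangle\quad\text{for every } s \text{ available at step } k. \tag{4}$$

In particular, $g_1\ge g_2\ge\cdots$.

**Definition 1:** $L_{\rm d}(p)$ and $L_{\rm s}(p)$ are the infima of $H(S_N)/H_N^*$ over all $N$ and all instances satisfying (1), for distinct and shared sites respectively. Under either convention, $K_p(\epsilon)$ is the infimum of those $K$ such that $H(S_M)\ge(1-\epsilon)H_N^*$ in all such instances whenever $M\ge KN$.

## III. A LOWER BOUND FOR IMPERFECT SENSORS

### A. Bounding the Miss Probability

The peak probability enters the analysis through the function

$$\phi_p(y)=\inf_{j=0,1,2,\dots}\big[(1-p)^j+jpy\big],\qquad 0\le y\le1 .$$

**Lemma 1:**

(a) For any finitely many $a_i\in[0,p]$, we have $\prod_i(1-a_i)+y\sum_i a_i\ge\phi_p(y)$.

(b) $\phi_p$ is nondecreasing and $y\le\phi_p(y)\le1-p+py$. The second inequality is an equality for $y\ge1-p$.

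(c) For $y>0$, we have $\kappa^{-1}y\ln(e/y)\le\phi_p(y)\le y\ln(e/y)$.

*Proof:* Let $f(j)=(1-p)^j+jpy$. If $J$ is a sum of independent Bernoulli variables with means $a_i/p$, the left side of (a) equals $\mathbb E f(J)$, which proves (a).

For (b), each $f(j)$ is nondecreasing in $y$, and $f(j)\ge y[(1-p)^j+jp]\ge y$. Moreover, $f(j+1)-f(j)=p[y-(1-p)^j]$, so $j=1$ is a minimizer when $y\ge1-p$.

For (c), write $f(j)=e^{-\kappa v}+vy$ with $v=jp$. The minimum over real $v$ is $\kappa^{-1}y\ln(e\kappa/y)$, which gives the lower bound. If $J$ is Poisson with mean $p^{-1}\ln(1/y)$, then $\mathbb Ef(J)=y\ln(e/y)$, which gives the upper bound. ∎

### B. Performance of the Greedy Algorithm

By Lemma 1(c), $\int_0^1dy/\phi_p(y)$ diverges. Hence, for each $K>0$ there is a unique $\beta>0$ with

$$\int_0^1\frac{dy}{\beta+\phi_p(y)}=K. \tag{5}$$

We set $B(p,K)=1/(1+\beta)$.

**Theorem 1:** Under either convention and for all $M,N\ge1$,

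$$H(S_M)\ge B(p,M/N)\,H_N^* .$$

*Proof:* The argument uses no geometry, and sharing amounts to listing each site $M+N$ times. We may therefore assume distinct sites. Let $\beta$ solve (5) for $K=M/N$, let $S^*$ be optimal with $|S^*|=N$, and define

$$n_k=|S^*\setminus S_k|,\qquad v_k=\sum_{s\in S^*\setminus S_k}\hat p_s,\qquad w_k=\prod_{s\in S^*\setminus S_k}(1-\hat p_s).$$

If $n_M=0$, there is nothing to prove. Otherwise, $\tau_k=\min_{0\le j\le k}(M-j)/n_j$ is nonincreasing, with $\tau_0=K$ and $\tau_M=0$. Define $0=y_0\le\dots\le y_M=1$ by

$$\int_{y_k}^1\frac{dy}{\beta+\phi_p(y)}=\tau_k .$$

Put $\psi_k=y_k$ if $s_k\in S^*$, and $\psi_k=\phi_p(y_k)$ otherwise. We first show that

$$n_{k-1}(y_k-y_{k-1})\le\beta+\psi_k. \tag{6}$$

This is clear if $\tau_k=\tau_{k-1}$. If not, then $n_k\tau_k=M-k$, and so

$$0<n_{k-1}(\tau_{k-1}-\tau_k)\le M-k+1-n_{k-1}\tau_k=1-(n_{k-1}-n_k)\tau_k .$$

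Since $\phi_p$ is nondecreasing, we also have $y_k-y_{k-1}\le(\beta+\phi_p(y_k))(\tau_{k-1}-\tau_k)$. This proves (6) when $s_k\notin S^*$. When $s_k\in S^*$, it bounds the left side of (6) by $(1+\beta)(1-\tau_k)$. This is at most $\beta+y_k$, because $\tau_k\ge(1-y_k)/(1+\beta)$.

Next, consider the potential $\Phi_k=z_k(1-w_k-y_kv_k)$. It satisfies $\langle\Phi_0\rangle=H_N^*$, and $\Phi_M\le0$ by the union bound. Write

$$\Phi_{k-1}-\Phi_k=(y_k-y_{k-1})z_{k-1}v_{k-1}+D_k,$$

where $D_k=z_{k-1}(1-w_{k-1}-y_kv_{k-1})-z_k(1-w_k-y_kv_k)$.

If $s_k\notin S^*$, then $v_k=v_{k-1}$ and $w_k=w_{k-1}$, so Lemma 1(a) gives

$$D_k=z_{k-1}q_k(1-w_k-y_kv_k)\le z_{k-1}q_k(1-\psi_k).$$

If $s_k\in S^*$, then $z_{k-1}w_{k-1}=z_kw_k$ and $v_{k-1}=v_k+q_k$, so

$$D_k=z_{k-1}q_k(1-y_k-y_kv_k)\le z_{k-1}q_k(1-\psi_k).$$

By (4), $\langle z_{k-1}v_{k-1}\rangle\le n_{k-1}g_k$. Together with (6), these bounds yield $\langle\Phi_{k-1}-\Phi_k\rangle\le(1+\beta)g_k$. Summing over $k$ gives $H_N^*\le(1+\beta)H(S_M)$. ∎

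The classical guarantee, uniform in $N$, is $1-e^{-K}$. The new one is larger and approaches $1$ much faster.

**Corollary 1:** We have $B(p,K)>1-e^{-K}$. Moreover, for $K\ge1$,

$$B(p,K)\ge1-\exp\big(1-e^{(K-1)/\kappa}\big).$$

Consequently, $K_p(\epsilon)\le1+\kappa\ln\ln(e/\epsilon)$.

*Proof:* By Lemma 1(b), $\phi_p(y)\ge y$, with strict inequality on $[1-p,1)$. Thus $K<\ln(1+1/\beta)$, which is the first claim. If $K\ge1$, then $\beta\le1$. Splitting (5) at $y=\beta$ and using Lemma 1(c), we obtain

$$K\le1+\kappa\int_\beta^1\frac{dy}{y\ln(e/y)}=1+\kappa\ln\ln(e/\beta).$$

The remaining claims follow from $B(p,K)\ge1-\beta$. ∎

**Remark 1** Evaluating (5) gives, for example, $B(1/2,1)>0.70$. As $p\to0$, Lemma 1(c) shows that $\phi_p(y)\to y(1-\ln y)$ uniformly. For $K=1$, (5) then becomes Kertz's equation [14], and $B(p,1)\to0.745\ldots$

## IV. A LOWER BOUND FOR WEAK SENSORS

Theorem 1 applies (4) only to optimal sites. However, (4) also holds for every site that the algorithm selects later. Weak sensors can cover a region thoroughly only by overlapping heavily, and overlap between selected sites forces the gains $g_k$ to fall. We will express this as a bound on how fast the *square root* of the miss probability can change.

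### A. A Pointwise Inequality

We first solve the problem for a single event location. Below, $e^{-v}$ will be the miss probability of the competing deployment, and $r(t)^2$ will approximate that of the greedy deployment after $tN$ steps.

**Lemma 2:** Let $C=1.107$. There are nonnegative functions $b,\nu,\omega$ on $[0,1]$ with the following properties.

(a) $b$ is continuous and nonincreasing with $b(1)=0$, and $\omega$ is Lipschitz with $\omega(0)=\omega(1)=0$.

(b) $\nu+b\le2C$ and $\nu+b+\omega'\le C$ almost everywhere.

(c) For every $v\ge0$ and every nonincreasing Lipschitz function $r:[0,1]\to[0,1]$ with $r(0)=1$,

$$1-e^{-v}\le\int_0^1\Big[\nu v r^2-b\,(r^2)'+4\omega\,(r')^2\Big]dt. \tag{7}$$

*Proof:* Put $\theta=C-1$ and $\omega_1=\frac12e^{1/2-2C}=0.09007\ldots$, and define

$$t_1=\omega_1e^{\theta}\int_\theta^\infty\frac{e^{-x}}x\,dx,\qquad t_2=t_1+\frac{1/2-\omega_1}{C},\qquad t_3=t_2+\frac1{2C}.$$

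The integral equals $-0.577215\ldots-\ln\theta+\theta-\theta^2/4+\theta^3/18-\cdots<1.762$. Hence $t_1<0.1767$, $t_2<0.5471$ and $t_3<0.9988$. All three functions are set to zero on $(t_3,1]$.

We use a verification argument from optimal control. For each $v$, we construct a Lipschitz function $U$ on $[0,t_3]$ with $U(0)=1-e^{-v}$, $U(t_3)=0$ and

$$U'+\nu v\ge\frac{(U-b)_+^2}{4\omega}\quad\text{almost everywhere}. \tag{8}$$

This suffices, because (8) implies

$$-(r^2U)'\le\nu vr^2-\frac{r^2(U-b)_+^2}{4\omega}+2r|r'|(U-b)_++2br|r'|\le\nu vr^2+4\omega(r')^2-b\,(r^2)',$$

and integration gives (7).

*On $[0,t_1]$.* Parametrize time by $\xi\in[0,1]$ through

$$t=\omega_1\int_0^\xi\eta^{-1}e^{\theta(1-1/\eta)}\,d\eta .$$

The substitution $x=\theta/\eta$ shows that $\xi=1$ corresponds to $t=t_1$. Set

$$\nu=0,\qquad b=1-\xi,\qquad\omega=\omega_1\xi e^{\theta(1-1/\xi)} .$$

Then $\xi'=\xi^2/\omega$ and $\omega'=\xi+\theta$, so $b+\omega'=C$. With $d=v+\ln\xi$, define

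$$U=\begin{cases}1-e^{-v},&d\le0,\\[2pt] 1-\xi+\dfrac{2\xi d}{2+d},&d>0.\end{cases}$$

The two expressions agree at $d=0$. For $d<0$, we have $U'=0$ and $U\le b$, so (8) holds. For $d>0$,

$$\frac{\partial U}{\partial\xi}=-1+\frac{2d}{2+d}+\frac4{(2+d)^2}=\frac{d^2}{(2+d)^2},$$

so (8) holds with equality. At $t_1$, we have $b=0$, $\omega=\omega_1$ and $U=v/(1+v/2)$.

*On $(t_1,t_2]$.* Set $b=\nu=0$ and $\omega=\omega_1+C(t-t_1)$. Define

$$U=\frac v{1+\ell v},\qquad \ell=\frac12-\frac1{4C}\ln\frac\omega{\omega_1}.$$

Since $\ell'=-1/(4\omega)$, (8) holds with equality. At $t_2$, we have $\omega=1/2$ and $\ell=1/(8C)$.

*On $(t_2,t_3]$.* Set $b=0$, $\nu=2C$ and $\omega=C(t_3-t)$. With $\zeta=(t_3-t)v/4$, define $U=8C\zeta/(1+\zeta)$. This matches the previous piece at $t_2$ and vanishes at $t_3$. Finally,

$$U'+\nu v=\frac{2Cv(2\zeta+\zeta^2)}{(1+\zeta)^2}\ge\frac{4Cv\zeta}{(1+\zeta)^2}=\frac{U^2}{4\omega}.$$

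The functions $b,\nu,\omega$ do not depend on $v$, and they satisfy (a) and (b). ∎

### B. From the Pointwise Inequality to Coverage

Consecutive agents may cover unrelated regions, so we smooth the greedy trajectory before applying Lemma 2.

**Theorem 2:** Let $S$ be a deployment of $N$ agents whose sites are available at each of the first $N$ greedy steps. Then

$$H(S_N)\ge\frac{0.903}{1+8\sqrt p}\,H(S).$$

In particular, $L_{\rm s}(p)\ge0.903/(1+8\sqrt p)$.

*Proof:* For $p>0.01$, the factor is below $1-1/e$ and Theorem 1 applies. Assume $p\le0.01$, so that $\kappa\le1+p$, and put $h=\sqrt p$.

For $t\in[\frac{k-1}N,\frac kN)$, let $\gamma(t)=Ng_k$ and $a(t)=-N\ln(1-q_k)$. The step function $\gamma$ is nonincreasing, and

$$\Gamma:=\int_0^1\gamma\,dt=H(S_N),\qquad\int_0^1\gamma(te^{-h})\,dt\le e^h\Gamma. \tag{9}$$

Let $\mu=-d\gamma$ be the nonnegative measure formed by its jumps in $(0,1)$. Define

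$$Z(t)=\exp\Big(-\int_0^ta\Big),\qquad v=-\sum_{s\in S}\ln(1-\hat p_s).$$

Then $H(S)=\langle1-e^{-v}\rangle$, and $(1-p)z_{k-1}\le Z(t)\le z_{k-1}$ on the $k$th interval. From (3) and (4), for $t\le t'$,

$$\langle Z(t)v\rangle\le\kappa\gamma(t),\qquad\langle Z(t)a(t')\rangle\le\kappa\gamma(t),\qquad\langle Z(t)a(t)\rangle\ge(1-p)\gamma(t). \tag{10}$$

For $\Delta\ge0$, we have $2(1-e^{-\Delta/2})^2\le\Delta-1+e^{-\Delta}$. Indeed, the right side minus the left side vanishes at $0$ and has derivative $(1-e^{-\Delta/2})^2$. Apply this with $\Delta=\int_\sigma^ta$, where $\sigma<t$, and multiply by $Z(\sigma)$. Using $Z(\sigma)-Z(t)=\int_\sigma^tZa$ and (10), we obtain

$$\begin{aligned}2\Big\langle\big(\sqrt{Z(\sigma)}-\sqrt{Z(t)}\big)^2\Big\rangle&\le\kappa(t-\sigma)\gamma(\sigma)-(1-p)\int_\sigma^t\gamma\\&\le2p(t-\sigma)\gamma(\sigma)+\int_{(\sigma,t]}(t-\tau)\,\mu(d\tau).\end{aligned} \tag{11}$$

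The last integral is $(t-\sigma)\gamma(\sigma)-\int_\sigma^t\gamma$, written in terms of $\mu$.

Now define, at each event location,

$$r(t)=\frac1h\int_0^h\sqrt{Z(te^{-u})}\,du .$$

This function is admissible in Lemma 2, and

$$Z(t)\le r(t)^2\le Z(te^{-h}),\qquad r'(t)=\frac{\sqrt{Z(t)}-\sqrt{Z(te^{-h})}}{ht}. \tag{12}$$

We integrate (7) against $R$ and estimate its three terms.

*First term.* By (9), (10), (12) and $\gamma(te^{-h})\ge\gamma(t)$,

$$\int_0^1\nu\langle vr^2\rangle\,dt\le\kappa\int_0^1\nu(t)\gamma(te^{-h})\,dt\le\kappa\int_0^1\nu\gamma\,dt+2C\kappa(e^h-1)\Gamma. \tag{13}$$

*Second term.* Integration by parts and $r^2\ge Z$ give

$$-\int_0^1b\,(r^2)'\,dt=\int_0^1(1-r^2)\,(-db)\le\int_0^1(1-Z)\,(-db)=\int_0^1bZa\,dt .$$

By (10), this term contributes at most $\kappa\int_0^1b\gamma\,dt$.

*Third term.* Use (11) with $\sigma=te^{-h}$, noting that $t-\sigma\le ht$, $\omega(t)\le Ct$ and $p=h^2$. By (9), (12) and Fubini's theorem,

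$$\int_0^14\omega\langle(r')^2\rangle\,dt\le4Che^h\Gamma+\int\frac2{h^2}\int_\tau^{\min(1,\tau e^h)}\omega(t)\frac{t-\tau}{t^2}\,dt\;\mu(d\tau).$$

In the inner integral, $\omega(t)\le\omega(\tau)+C(e^h-1)\tau$, because $\omega'\le C$. Also,

$$\int_\tau^{\tau e^h}\frac{t-\tau}{t^2}\,dt=h-1+e^{-h}\le\frac{h^2}2 .$$

Integration by parts gives $\int\omega\,d\mu=\int_0^1\omega'\gamma\,dt$ and $\int\tau\,\mu(d\tau)\le\Gamma$. Therefore,

$$\int_0^14\omega\langle(r')^2\rangle\,dt\le\int_0^1\omega'\gamma\,dt+C(e^h-1+4he^h)\Gamma. \tag{14}$$

Adding the three estimates and using Lemma 2(b) yields

$$H(S)\le C\Gamma\big[1+2p+(2\kappa+1)(e^h-1)+4he^h\big].$$

Since $h\le0.1$, the bracket is at most $1+(0.2+3.18+4.43)h\le1+8h$. Finally, $1/C>0.903$. ∎

**Remark 2** With distinct sites, Theorem 2 applies to every $S$ disjoint from $S_N$. If the grid is fine enough that an optimal deployment can be moved off $S_N$ at relative loss $\eta$, the bound holds against $H_N^*$ with an extra factor $1-\eta$.

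**Remark 3** Theorem 2 is mainly a statement about the limit $p\to0$. It overtakes Theorem 1 only for $p$ below about $7\times10^{-4}$.

## V. WORST-CASE MISSION SPACES

We describe our examples as *finite instances*. A finite instance has finitely many weighted targets and finitely many agent types. Each type is in unlimited supply and detects each target with a prescribed probability in $[0,p]$. The following lemma, proved in the Appendix, transfers such examples to the plane.

**Lemma 3:** Fix a finite instance, a greedy run of $M$ steps, a reference deployment of $N$ agents, and $\lambda,\delta,\eta>0$. There is a mission space with sensing model (2) in which, under either convention, $H(S_M)$ is within $\eta$ of the value of the run. In addition, some $N$ distinct sites have coverage within $\eta$ of the value of the reference deployment.

### A. Weak Sensors

**Theorem 3:** For every $p\in(0,1)$, both $L_{\rm d}(p)$ and $L_{\rm s}(p)$ are less than $0.910$. Consequently,

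$$0.903\le\lim_{p\to0}L_{\rm s}(p)\le0.910 .$$

*Proof:* Let $N\ge6/p$. Take two targets, of weights $1$ and $N$, whose current miss probabilities are $x_1$ and $x_2$. There are three agent types:

| Type | Detects target 1 | Detects target 2 | $N\times$ gain |
|---|---|---|---|
| I | $6/N$ | $0$ | $6x_1$ |
| II | $4/N$ | $0.6/N^2$ | $4x_1+0.6x_2$ |
| III | $2.5/N$ | $0.9/N^2$ | $2.5x_1+0.9x_2$ |

The ratio $x_1/x_2$ decreases at every step, and $x_2=1-O(1/N)$ throughout. The algorithm selects type I until the ratio reaches $0.3$, type II until it reaches $0.2$, and type III afterwards. As $N\to\infty$, the fractions of agents of the three types tend to

$$f_1=\tfrac16\ln\tfrac{10}3,\qquad f_2=\tfrac14\ln\tfrac32,\qquad f_3=1-f_1-f_2 .$$

The greedy value tends to

$$1-0.2e^{-2.5f_3}+0.6f_2+0.9f_3=1.65406\ldots$$

The value of $N$ agents of type III tends to $1.9-e^{-2.5}=1.81791\ldots$. The quotient is below $0.9099$, and Lemma 3 applies. The limit of $L_{\rm s}(p)$ exists by monotonicity in $p$, and Theorem 2 bounds it from below. ∎

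### B. Additional Agents

**Theorem 4:** For fixed $p$ and under either convention,

$$K_p(\epsilon)=\kappa\ln\ln(1/\epsilon)+O(1)\qquad\text{as }\epsilon\to0,$$

where the implied constant may depend on $p$.

*Proof:* The upper bound is in Corollary 1. For the lower bound, let $m_j=(1-p)^{-j(j-1)}$ and fix $j_0$ with $m_{j_0}\ge2+1/p$. Take $J>j_0$ and $N>J^2+1$. For $j_0\le j\le J$, create a group of $N$ targets, indexed modulo $N$, each of weight $m_j/N$. There are two kinds of agent types.

- For $1\le l\le N$, type $o_l$ detects targets $l+1,\dots,l+j^2$ of each group $j$ with probability $p$, and detects no others.
- For $j_0\le i\le J$, the *decoy* $d_i$ detects every target of group $j$ with probability $0$ if $j<i$, with probability $(j^2+1)p/N$ if $j=i$, and with probability $j^2p/N$ if $j>i$.

The reference deployment $o_1,\dots,o_N$ misses total weight $\sum_jm_j(1-p)^{j^2}=\sum_j(1-p)^j<1/p$.

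As long as only decoys have been selected, the undetected weight $x_j$ of group $j$ is spread evenly over that group. In units of $p/N$, the gain of $o_l$ is then $\sum_jj^2x_j$, and the gain of $d_i$ is $x_i+\sum_{j\ge i}j^2x_j$. Thus $d_{j_0}$ always beats every $o_l$, and the algorithm selects only decoys.

Suppose it selects $d_{j_0}$ within $M$ steps. Let $k_j$ be the first step at which a decoy of index at most $j$ is selected, so that $k_J\le\dots\le k_{j_0}\le M$. Fix $j>j_0$. Just before step $k_{j-1}$, some $d_i$ with $i<j$ has gain at least that of $d_j$. Hence

$$x_j\le x_i+\sum_{i\le l<j}l^2x_l\le j^3m_{j-1}.$$

On the other hand, group $j$ is untouched before step $k_j$, so at the same moment

$$x_j\ge m_j\big(1-(j^2+1)p/N\big)^{k_{j-1}-k_j}.$$

Since $\ln(m_j/m_{j-1})=2(j-1)\kappa p$, taking logarithms and summing over $j$ gives

$$\frac MN\ge\sum_{j=j_0+1}^J\frac{2(j-1)\kappa p-3\ln j}{-N\ln\big(1-(j^2+1)p/N\big)} .$$

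As $N\to\infty$, the right side tends to

$$\Sigma_J=\sum_{j=j_0+1}^J\frac{2\kappa(j-1)-3p^{-1}\ln j}{j^2+1}=2\kappa\ln J+O(1).$$

Therefore, if $0<K<\Sigma_J$, $M=\lceil KN\rceil$ and $N$ is large, the algorithm misses all of group $j_0$. It then falls short of the reference deployment by at least $2$, while the total weight is at most $Jm_J$. By Lemma 3, $K_p(\epsilon)\ge\Sigma_J$ whenever $Jm_J\le1/\epsilon$. The largest such $J$ satisfies $2\ln J=\ln\ln(1/\epsilon)+O(1)$. ∎

### C. Nearly Perfect Sensors

**Theorem 5:** As $p\to1$, both $L_{\rm d}(p)$ and $L_{\rm s}(p)$ equal $(1-e^{-p})/p-O((1-p)^2)$.

*Proof:* For the upper bound, we adapt the classical tight example. Take $N$ targets of weight $1$. Each has its own agent type, which detects only that target, with probability $p$. One further type detects every target with probability $p/N$. The algorithm may select this last type at every step, obtaining $N[1-(1-p/N)^N]$ against the reference value $Np$. Let $N\to\infty$ and apply Lemma 3.

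For the lower bound, let $p\ge1/2$ and $\ell(y)=1-p+py$. The number $\beta_0=p/(1-e^{-p})-1\ge1/4$ satisfies $\int_0^1dy/(\beta_0+\ell)=1$. By Lemma 1(b), the solution $\beta$ of (5) for $K=1$ lies in $[\beta_0,1]$. The same lemma shows that $\ell-\phi_p$ is at most $1-p$ and vanishes for $y\ge1-p$. Hence

$$\frac{\beta-\beta_0}4\le\int_0^1\Big[\frac1{\beta_0+\ell}-\frac1{\beta+\ell}\Big]dy=\int_0^1\Big[\frac1{\beta+\phi_p}-\frac1{\beta+\ell}\Big]dy\le16(1-p)^2 .$$

Theorem 1 completes the proof. ∎

**Remark 4** Theorem 1 holds for arbitrary set systems with detection probabilities in $\{0,p\}$. For these, no polynomial-time algorithm achieves a constant above $(1-e^{-p})/p$ unless P = NP [10]. The greedy algorithm thus attains this threshold to first order in $1-p$.

## VI. CONCLUSION AND FUTURE WORK

A bound on the peak detection probability improves the greedy guarantee uniformly over obstacles, event densities, grids and team sizes. For any $p<1$, the worst-case shortfall decays doubly exponentially as agents are added, at a rate determined exactly by $\kappa$. For weak sensors with shared sites, the worst-case ratio tends to a constant between $0.903$ and $0.910$. The near-optimality that total curvature gives on a fixed grid therefore does not hold uniformly.

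We have not determined this constant exactly. For distinct sites without the condition in Remark 2, our results place the limit only between $0.745$ and $0.910$. Closing these gaps, and improving the dependence on $p$ in Theorem 2, remain open.

## APPENDIX: PROOF OF LEMMA 3

Create $M+N$ sites, one for each step of the run and one for each reference agent.

*Reduction to probabilities $0$ and $p$.* Consider a target of weight $w$ that site $s$ detects with probability $a_s$. Replace it by one target for each subset $A$ of the sites, with weight

$$w\prod_{s\in A}\frac{a_s}p\prod_{s\notin A}\Big(1-\frac{a_s}p\Big).$$

Sites in $A$ detect this target with probability $p$, and the others do not detect it. The coverage of every set of distinct sites is unchanged. If a set $S$ is occupied, a second agent at $s\in S$ gains

$$wa_s(1-p)\prod_{s'\in S\setminus\{s\}}(1-a_{s'})$$

from these targets. Since $1-p\le1-a_s$, this is at most the gain of another agent of that type in the original instance. The given run is therefore still greedy under either convention.

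*Removal of ties.* Give the $k$th site of the run a private target of weight $\eta_k$, detected with probability $p$. Choose these weights arbitrarily small, with $\eta_1>\dots>\eta_M>(1-p)\eta_1$. At step $k$, the $k$th site has a strictly larger private gain than every other site, whether occupied or not. It is thus the unique greedy choice.

*Embedding.* Place the sites and targets inside a square with no three collinear. For each site–target pair with detection probability zero, choose an interior point of its segment that lies on no other site–target segment. Surround this point by a small triangular obstacle. The obstacles can be taken disjoint from one another, from all sites and targets, and from all other site–target segments.

Spread the weight of each target uniformly over a disk so small that all its points are visible from the same sites. This defines $R$. Finally, shrink the whole configuration while preserving the weights. All distances fall below $\delta$, and $e^{-\lambda\|x-s\|}\to1$ uniformly. The finitely many strict inequalities that determine the run eventually hold, and both coverage values converge. ∎
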